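# Learning from Consistent Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MultiNomial Logit (MNL) model, a user perceives each item with noise and prefers the item that looks better. Error bounds for pairwise comparisons on a graph assume that this noise is redrawn for every question. We ask what happens when it is drawn once, so that the user's answers agree with a single ranking. Suppose that each of $d$ items appears in about $k$ questions, sampled from a nearly regular graph with degree $N\ge\log^2d$ and normalized Laplacian $L$. Independent answers carry Fisher information of order $kL$. We prove that consistent answers carry information of order $k^2L(\mathbf I+k^2L)^{-1}$, on every such graph and for all $1\le k\le\sqrt N$. This range cannot be extended. Across a bottleneck, information therefore grows *quadratically* in the number of questions. We deduce matching large-sample minimax bounds for low-rank preferences. On the barbell graph, consistent answers reduce the mean squared error by a factor of order $\sqrt d$ for the same number of questions, and rank breaking loses all of this gain.

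## 1 Introduction

A survey often cannot ask about every pair of items. Two cars can be compared, and so can two phones, but few comparisons between the categories make sense. Negahban, Oh, Thekumparampil and Xu [18] describe such restrictions by *graph sampling*, in which pairs are drawn from a weighted graph. They show that the graph Laplacian governs the error in learning a low-rank MNL model.

They motivate the model by random utilities: a user adds noise to the utility of each item and sorts the results. Their scenarios use this noise in two ways.

- *Comparisons on a graph.* The answers are independent, so the noise is redrawn for each question.
- *Rankings of a subset.* The noise is drawn once, so the implied comparisons are dependent. Treating them as independent, which is called rank breaking, still gives a nearly optimal rate.

What happens if the questions come from a graph and the answers come from one draw of the noise? This describes a respondent who does not change her mind during a survey. One might expect her answers to be less useful, since her noise never averages out. We show that they can be far more useful, in the directions where the graph is poorly connected.

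Here is the intuition. Consider two cliques joined by one edge. If each item appears in $k$ questions, the answers inside the cliques locate the perceived utilities of the two endpoints to within about $1/k$. A question on the connecting edge then has residual noise $1/k$. With probability about $1/k$ it is a near tie, and it then carries information of order $k^2$. On average it is worth $k$ independent comparisons.

**Contribution.** Our main result, Theorem 1, determines the Fisher information matrix of consistent answers up to constant factors. It covers all bounded utilities and all nearly regular graphs, with no assumption on the spectral gap. Proposition 3.1 shows that its range of $k$ is sharp.

Theorems 2 and 3 turn this into matching minimax bounds. When the best survey length lies in this range, the factor by which poor connectivity inflates the risk is replaced by its square root (Corollary 3.2). Rank breaking gains nothing from consistency (Proposition 3.3). Theorem 1 is non-asymptotic, while the estimation upper bounds require a polynomially large number of survey sessions.

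Technically, we bound the information from above by deforming the utilities without changing any answer. We bound it from below by the energy of a random electrical network of near ties, which we then compare with the sampling graph.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_{\rm nuc}$ and $\|\cdot\|_\infty$ for the Frobenius, nuclear and entrywise maximum norms. The pseudo-inverse of $A$ is $A^\dagger$. For a pair $\ell=(a,b)$, let $\chi_\ell=\mathbf e_a-\mathbf e_b$ and $\nabla_\ell x=x_a-x_b$. Positive constants $c,C$, including those implicit in $\asymp$, depend only on the parameters $\alpha,\gamma$ defined below and may change from line to line.

### 1.1 Related Work

**Independent comparisons on a graph.** The role of the Laplacian was studied in [10, 20] for one preference vector and in [18] for low-rank matrices. Hendrickx, Olshevsky and Saligrama [13] express the minimax rate through the trace of a Laplacian pseudo-inverse. Recent guarantees on general graphs appear in [11, 21], and [7] is a survey. In these results, the outcomes on different edges or hyperedges are independent.

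**Rankings and partial orders.** Rank breaking and likelihood estimation for ranked subsets are analyzed in [1, 10, 12, 18]. Goswami [9] studies the Fisher information of one complete ranking. Khetan and Oh [14, 15] are closest to our setting, since they allow partial orders. Their estimators use places where the order splits the whole offered set into a top and a bottom, which a sparse set of questions need not provide.

**Dependent comparisons.** Models in which one judge's answers share latent utilities are classical in psychometrics [5, 17], so the response model is not new. We are not aware of an earlier characterization of its information in terms of a sampling graph, or of the quadratic growth.

**Techniques.** Lemma B.1 adapts the curvature bound for log-concave marginals of Brascamp and Lieb [3], following the proof of Magazinov and Peled [16, Lemma 2.4]. Creating curvature by integrating out some variables goes back to [4]. Bounding resistance with oriented paths is a standard idea in percolation [2]. The nuclear norm argument follows [18].

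## 2 Model and Approach for Consistent Comparisons

### 2.1 MNL Model with One Draw of the Noise

**Sampling the questions.** Let $P$ be the symmetric weight matrix of a connected graph on $d\ge2$ items, with zero diagonal. We assume that, for some $\gamma>0$ and $N\ge1$,

$$
\gamma\le\sum_bP_{ab}\le1,\qquad 0\le P_{ab}\le 1/N .
$$

An $N$-regular graph with weights $1/N$ is an example. Let $L={\rm diag}(P\mathbf 1)-P$ and $\mathcal E(h)=h^TLh$. This Laplacian differs from that of [18] by a scalar factor.

In a *session of intensity $k$*, each unordered pair $\{a,b\}$ is asked an independent Poisson$(kP_{ab})$ number of times. We write $G$ for the graph of questions asked.

**Answering the questions.** A user with preferences $\theta\in\mathbb R^d$ draws

$$
U_a=\theta_a+\xi_a
$$

once per session. The $\xi_a$ are independent standard Gumbel variables, independent of $G$, with density $\rho=e^{-V}$, where $V(x)=x+e^{-x}$. She answers each question by naming the item with the larger $U_a$. We observe $G$ and the answers $O$.

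Each single answer has the usual MNL distribution. As $k\to0$, a nonempty session contains one question, and we recover the graph sampling of [18].

Let $\mathcal I_G(\theta)$ be the Fisher information of $O$ given $G$. The information of a session is $\mathcal I_k(\theta)=\mathbb E\,\mathcal I_G(\theta)$. Discarding questions cannot increase information, so $\mathcal I_k$ is increasing in $k$. If the noise were redrawn for each question, the information would be

$$
\mathcal J_k(\theta)=k\sum_\ell P_\ell\,\psi(\nabla_\ell\theta)\,\chi_\ell\chi_\ell^T,\qquad \psi(x)=\frac{e^x}{(1+e^x)^2}.
$$

This is of order $kL$ when $\|\theta\|_\infty\le\alpha$.

**Saturated Laplacian.** Define

$$
\Phi_\tau=\tau L(\mathbf I+\tau L)^{-1},\qquad \Phi=\Phi_{k(1+k)} .
$$

Diagonalizing $L$ shows that $\Phi_{s\tau}\succeq s\Phi_\tau$ for $0<s\le1$, and that

$$
h^T\Phi_\tau h=\min_g\{\|h-g\|^2+\tau\mathcal E(g)\},\qquad {\rm tr}\,\Phi_\tau^\dagger=d-1+\frac{{\rm tr}\,L^\dagger}{\tau}. \tag{1}
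$$

### 2.2 Low-rank Regularization

Let the rows of $\Theta^*\in\mathbb R^{d_1\times d}$ be the preferences of $d_1$ users, or of $d_1$ homogeneous groups of respondents. We assume that $\Theta^*$ belongs to

$$
\Omega_\alpha=\{\Theta:\ \Theta\mathbf 1=0,\ \|\Theta\|_\infty\le\alpha\},
$$

and we observe $n$ independent sessions for each row. Let $\mathcal L(\Theta)$ be the log-likelihood of all sessions, divided by $n$. It is concave, because marginals of log-concave functions are log-concave [3]. We consider

$$
\widehat\Theta\in\arg\min_{\Theta\mathbf 1=0}\ -\mathcal L(\Theta)+\lambda\|\Theta\Phi^{1/2}\|_{\rm nuc}. \tag{2}
$$

This adapts the program of [18] by using the joint likelihood of a session, with $\Phi$ in place of $L$.

## 3 Learning the MNL Model from Consistent Comparisons under Graph Sampling

### 3.1 Information in a Session

Let $k_*=\max\{1,\min\{\sqrt N,\,N/\log d\}\}$. This equals $\sqrt N$ whenever $N\ge\log^2d$.

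**Theorem 1.**

*(a) There is a numerical constant $C$ such that $\mathcal I_k(\theta)\preceq C\,\Phi$ for all $\theta\in\mathbb R^d$ and all $k>0$.*

*(b) There is a constant $c=c(\alpha,\gamma)>0$ such that $\mathcal I_k(\theta)\succeq c\,\Phi$ whenever $\|\theta\|_\infty\le\alpha$ and $0<k\le k_*$.*

The two parts are proved in Appendices A and B. Along a unit eigenvector of $L$ with eigenvalue $\mu$, and for $1\le k\le k_*$, the information is of order

$$
k\mu\quad\text{for independent answers},\qquad \min\{1,k^2\mu\}\quad\text{for consistent answers}.
$$

The cap at one is the information in the numbers $U_a$ themselves. Below the cap, each consistent answer is worth order $k$ independent ones.

The *barbell graph* consists of two cliques of size $N\ge2$ joined by one edge, with all weights $1/N$. It shows that the threshold $\sqrt N$ cannot be raised.

**Proposition 3.1 (Sharpness of the range).** *On the barbell graph, let $h$ be the indicator of one clique. For all $\theta$ and $1\le k\le N$,*

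$$
h^T\mathcal I_k(\theta)h\le\frac{4k}{\sqrt N}\le C\,\frac{\sqrt N}{k}\,h^T\Phi h .
$$

The proof is in Appendix A.2.

### 3.2 Performance Guarantee

Let $D=d_1+d$, and let $\sigma\le1$ be the smallest positive eigenvalue of $\Phi$.

**Theorem 2.** *There are constants $C_0,C$ such that the following hold for $k\le k_*$, $\Theta^*\in\Omega_\alpha$ and $n\ge C(D/\sigma)^{20}$.*

*(a) If $\Theta^*$ has rank at most $r$ and $\lambda=C_0\sqrt{D/n}$, then with probability at least $1-1/n-e^{-D}$,*

$$
\|(\widehat\Theta-\Theta^*)\Phi^{1/2}\|_F^2\le C\,\frac{r(d_1+d)}{n}.
$$

*(b) Let $d_1=1$. Let $\hat\theta$ be the Euclidean projection onto $\Omega_\alpha$ of a solution of (2) with $\lambda=0$, or zero if there is no solution. Then*

$$
\mathbb E\|\hat\theta-\theta^*\|^2\le C\,\frac{{\rm tr}\,\Phi^\dagger}{n}.
$$

The proof is in Appendix C. We have not optimized the condition on $n$.

### 3.3 Information-theoretic Lower Bound

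Both rates are optimal up to constant factors.

**Theorem 3.** *Let $k>0$, $1\le r\le\min\{d_1,d-1\}$ and $n\ge d_1d/(\alpha^2\sigma)$. Then*

$$
\inf_{\widehat\Theta}\ \sup_{\Theta^*\in\Omega_\alpha,\ {\rm rank}\,\Theta^*\le r}\mathbb E\|(\widehat\Theta-\Theta^*)\Phi^{1/2}\|_F^2\ge c\,\frac{r(d_1+d)}{n}.
$$

*For $d_1=1$, we also have $\inf_{\hat\theta}\sup_{\theta^*\in\Omega_\alpha}\mathbb E\|\hat\theta-\theta^*\|^2\ge c\,{\rm tr}\,\Phi^\dagger/n$.*

The proof is in Appendix D.

### 3.4 The Role of the Topology in Survey Design

Take $d_1=1$, and let $m\asymp nkd$ be the expected total number of questions. Put $\kappa={\rm tr}\,L^\dagger/d$, which is at least $1/4$. With independent answers, the large-sample risk is of order ${\rm tr}\,\mathcal J_k^\dagger/n\asymp\kappa d^2/m$ (compare [13]), however the questions are divided into sessions. For consistent answers, Theorems 2 and 3 together with (1) give the following.

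**Corollary 3.2 (Fixed budget).** *For $k\le k_*$ and $n$ as in Theorems 2 and 3,*

$$
\inf_{\hat\theta}\sup_{\theta^*\in\Omega_\alpha}\mathbb E\|\hat\theta-\theta^*\|^2\ \asymp\ \frac{d^2}{m}\Big(k+\frac{\kappa}{1+k}\Big).
$$

*The lower bound holds for every $k$. Hence, if $\sqrt\kappa=O(k_*)$, an intensity $k\asymp\sqrt\kappa$ is optimal and gives risk of order $\sqrt\kappa\,d^2/m$.*

On the complete graph, $\kappa\asymp1$, and long sessions waste questions.

On the barbell graph, the effective resistance $R_{ab}$ is $2$ within a clique and of order $N$ across the cliques. Therefore

$$
{\rm tr}\,L^\dagger=\frac1d\sum_{a<b}R_{ab}\asymp N^2 , \tag{3}
$$

and $\kappa\asymp d$. The optimal risk is of order $d^{5/2}/m$ with consistent answers, against $d^3/m$ with independent ones.

### 3.5 Rank Breaking

The rank breaking estimator $\hat\theta_{\rm RB}$ maximizes the sum of the pairwise log-likelihoods of all answers over centered vectors.

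**Proposition 3.3.** *Let $d_1=1$ and fix $P$, $k$ and $\theta^*$. As $n\to\infty$, the vector $\sqrt n(\hat\theta_{\rm RB}-\theta^*)$ is asymptotically normal, with covariance $\succeq4L^\dagger/k$.*

The proof is in Appendix D. On the barbell graph with $k=k_*$, this covariance has trace at least $cd^{3/2}$, while $n$ times the minimax risk is of order $d$. Rank breaking is nearly optimal for the rankings studied in [18], but here it loses a factor of order at least $\sqrt d$.

## 4 Conclusion

When answers come from one ranking, the matrix $kL$ of graph sampling is replaced by $\Phi_{k(1+k)}$. Consistency caps the information in well-connected directions and multiplies it by $k$ in poorly connected ones. Two directions remain open.

**Longer sessions and irregular graphs.** For $k>k_*$, our results place the information between constant multiples of $\Phi_{k_*^2}$ and $\Phi_{k^2}$. We do not have a formula in this range, or for graphs with very unequal degrees.

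**Small samples and computation.** It would be useful to find the smallest $n$ for which Theorem 2 holds. The gradient of $\mathcal L$ is an expectation under a log-concave distribution, which suggests solving (2) by sampling. We have not analyzed the running time.

## Appendix A. Proof of the Upper Bound on Information, Theorem 1(a)

A shift of the utilities changes an answer only at a tie. The following lemma lets us replace the shift by any vector field that has the same effect at ties.

**Lemma A.1.** *Fix $G$ and $h\in\mathbb R^d$. Let $Y:\mathbb R^d\to\mathbb R^d$ be bounded and Lipschitz. Suppose that $Y_a(u)-Y_b(u)=h_a-h_b$ whenever $\{a,b\}\in G$ and $u_a=u_b$. Then, with $Y$ evaluated at $U$,*

$$
h^T\mathcal I_Gh\le\mathbb E\Big[\sum_ae^{-\xi_a}Y_a^2+\sum_{a,b}\partial_aY_b\,\partial_bY_a\Big].
$$

Since $\mathbb Ee^{-\xi_a}=1$, the choice $Y=h$ gives $\mathcal I_k\preceq\mathbf I$. We will show that also

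$$
h^T\mathcal I_kh\le Ck(1+k)\,\mathcal E(h). \tag{4}
$$

These two bounds give $h^T\mathcal I_kh\le2\|h-g\|^2+2Ck(1+k)\mathcal E(g)$ for every $g$. Theorem 1(a) then follows from (1).

**The vector field.** Put $\delta=1/(16(1+k))$. Let ${\rm dist}(a,b)$ be the shortest-path distance in $G$ when edge $\ell$ has length $|\nabla_\ell u|$. Define

$$
\phi_{ab}=\Big(1-\frac{{\rm dist}(a,b)}{\delta}\Big)_+,\qquad Y_a=h_a-\frac{\sum_b\phi_{ab}h_b}{\sum_b\phi_{ab}} .
$$

The denominator is at least one, so $Y$ is bounded and Lipschitz. The endpoints of a tied edge have the same distance to every item, so $Y$ satisfies the hypothesis of the lemma.

Call an edge $\ell$ of $G$ *close* if $|\nabla_\ell u|\le\delta$. Let $K$ be a component of the graph of close edges, and let $\omega=\max_Kh-\min_Kh$. Then

$$
\omega^2\le|K|\sum_{\ell\subset K\ {\rm close}}(\nabla_\ell h)^2 .
$$

For $a\in K$, we have $|Y_a|\le\omega$. Locally, $\phi_{ab}$ vanishes for $b\notin K$. For $b\in K$, it locally depends only on the coordinates in $K$, with partial derivatives at most $2/\delta$ in absolute value. Hence, almost everywhere, $|\partial_bY_a|\le2|K|\omega/\delta$ for $b\in K$, and $\partial_bY_a=0$ otherwise.

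Writing $K_\ell$ for the component containing $\ell$, we obtain

$$
h^T\mathcal I_kh\le\sum_\ell(\nabla_\ell h)^2\,\mathbb E\Big[1\{\ell\text{ close}\}\Big(|K_\ell|\sum_{a\in K_\ell}e^{-\xi_a}+\frac{4|K_\ell|^5}{\delta^2}\Big)\Big]. \tag{5}
$$

**Counting trees.** Since $\rho\le1$, integrating out leaves one at a time shows that all edges of a given tree $T$ are asked and close with probability at most $\prod_{\ell'\in T}2\delta kP_{\ell'}$. The same bound holds with a factor $e^{-\xi_a}$ inside the expectation, by integrating $a$ last.

A tree containing $\ell$ and $j$ further edges consists of two rooted trees attached to the ends of $\ell$. There are at most $4^{j+1}$ pairs of plane rooted trees with $j$ edges in total. For each such pair, the sum of $\prod_{\ell'\ne\ell}P_{\ell'}$ over labelings is at most one, because the row sums of $P$ are at most one.

If $\ell$ is close, then $K_\ell$ has a spanning tree of close edges that contains $\ell$. The expectation in (5) is therefore at most

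$$
2\delta kP_\ell\sum_{j\ge0}4^{j+1}(2\delta k)^j\Big((j+2)^2+\frac{4(j+2)^5}{\delta^2}\Big)\le\frac{CkP_\ell}{\delta},
$$

where we used $8\delta k\le1/2$. This proves (4). ∎

### A.1 Proof of Lemma A.1

For a vector field $Y$, define $s(Y)=\sum_a(V'(\xi_a)Y_a-\partial_aY_a)$. The score of $U$ in direction $h$ is $s(h)$, so the score of the answers is $\mathbb E[s(h)\mid O]$.

Each value of $O$ corresponds to a polyhedral cone, and $h-Y$ is tangent to its faces. If $p$ is the density of $U$, then $p\,s(h-Y)=-{\rm div}(p\,(h-Y))$. The divergence theorem gives $\mathbb E[s(h-Y)\mid O]=0$. Jensen's inequality then yields $h^T\mathcal I_Gh\le\mathbb E\,s(Y)^2$.

For smooth $Y$, we have $\partial_bs(Y)=V''(\xi_b)Y_b+s(\partial_bY)$. Two integrations by parts give

$$
\mathbb E\,s(Y)^2=\mathbb E\sum_bY_b\,\partial_bs(Y)=\mathbb E\Big[\sum_bV''(\xi_b)Y_b^2+\sum_{a,b}\partial_aY_b\,\partial_bY_a\Big].
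$$

This identity extends to bounded Lipschitz fields by mollification, and $V''(x)=e^{-x}$. ∎

### A.2 Proof of Proposition 3.1

Let $\{a,b\}$ be the connecting edge, with $h_a=1$. If it is not asked, take $Y=0$ in Lemma A.1. Otherwise take

$$
Y=(1-|u_a-u_b|/\delta)_+\,h,\qquad \delta=N^{-1/2}.
$$

The only nonzero derivative term is $(\partial_aY_a)^2$. Thus $h^T\mathcal I_Gh\le2\delta(N+\delta^{-2})=4\sqrt N$. The edge is asked with probability at most $k/N$, which gives the first inequality.

By (3), every positive eigenvalue of $L$ is at least $c/N^2$. Since $\|h-\mathbf 1/2\|^2=N/2$, we get $h^T\Phi h\ge ck^2/N$ for $k\le N$. This gives the second inequality. ∎

## Appendix B. Proof of the Lower Bound on Information, Theorem 1(b)

**Reduction.** For $k\le1$, a pair $\ell$ is an isolated edge of $G$ with probability at least $e^{-2}kP_\ell$. Answers on isolated edges are independent. Keeping only these answers, and using monotonicity in $k$, gives

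$$
\mathcal I_k\succeq c\min\{k,1\}\,L. \tag{6}
$$

This proves the theorem for bounded $k$.

We will choose small constants $\varepsilon\le1/4$ and $\eta\le1$, and a large constant $M_0$. It suffices to prove

$$
Q:=h^T\Phi_{M^2}h\le C\big(h^T\mathcal I_kh+\mathcal E(h)\big) \tag{7}
$$

when $M=\varepsilon k\ge M_0$ is an integer and $k\le\min\{\sqrt N,\eta N/\log d\}$. Indeed, a general large $k\le k_*$ can be decreased to $\lfloor\varepsilon\eta k\rfloor/\varepsilon$ at the cost of a constant factor, and (6) absorbs the term $\mathcal E(h)$.

**The network of near ties.** Label each item independently as an *anchor* with probability $\varepsilon$, as *late* with probability $1/2$, and as *early* otherwise. Split $[0,1]$ into consecutive cells $J_0,\dots,J_{4M}$ of equal length. An item is in a cell if its utility $U_a$ is. For $0\le j\le2M$, the *layer* $A_j$ is the set of anchors in $J_{2j}$. For a set $S$ of items, write $P(a,S)=\sum_{b\in S}P_{ab}$.

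A non-anchor $a$ makes the *link* $\ell_a=(b,b')\in A_j\times A_{j+1}$ if both of the following hold:

- $a$ is in $J_{2j+1}$;
- exactly two questions pair $a$ with anchors in $J_{2j}\cup J_{2j+1}\cup J_{2j+2}$, and they are $\{a,b\}$ and $\{a,b'\}$.

Each item makes at most one link. For $x$ indexed by $\bigcup_jA_j$, define

$$
H(x)=\sum_b(x_b-h_b)^2+M^2\sum_{a\text{ making a link}}(\nabla_{\ell_a}x)^2 .
$$

**Lemma B.1.** *For $M\ge M_0$, we have $h^T\mathcal I_kh\ge c\,\mathbb E\min_xH(x)$.*

Let $\mathcal F$ be generated by the labels and by the utilities of the anchors and early items. Given $\mathcal F$, different items make their links independently. For $(b,b')\in A_j\times A_{j+1}$,

$$
p_a(b,b'):=\mathbb P(\ell_a=(b,b')\mid\mathcal F)=\pi_{a,j}\,k^2P_{ab}P_{ab'}, \tag{8}
$$

where

$$
\pi_{a,j}=\mathbb P(U_a\in J_{2j+1}\mid\mathcal F)\,\exp\big(-kP(a,\text{anchors in }J_{2j}\cup J_{2j+1}\cup J_{2j+2})\big).
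$$

**Good anchors.** We define sets $S_j\subseteq A_j$ of *good* anchors from the top down, starting with $S_{2M}=A_{2M}$. A link in $A_j\times S_{j+1}$ made by an early item is called *useful*. The set $S_j$ consists of the anchors in $A_j$ that are the lower endpoint of at least two useful links. Links made by different items are counted separately.

Let $\mathcal F_j$ be generated by $\mathcal F$ and the early links whose lower endpoints lie in layers $j$ and above. For $b\in A_j$ with $j<2M$, put $r_b=\mathbb P(b\in S_j\mid\mathcal F_{j+1})$.

Let $\mathcal R$ be the event that, for every item $a$, cell $J$ and layer $j$,

$$
\frac{c_1}k\le P(a,\text{anchors in }J)\le\frac{C_1}k,\qquad P(a,\text{early items in }J)\ge\frac{c_1}M, \tag{9}
$$

$$
P(a,S_j)\ge\tfrac12P(a,A_j). \tag{10}
$$

**Lemma B.2.** *The constants $c_1,C_1,\varepsilon,\eta$ can be chosen so that $\mathbb P(\mathcal R)\ge1-1/M$, and so that every $r_b$ is at least $1/2$ on $\mathcal R$.*

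Let $\mathcal F^*$ be generated by $\mathcal F$, the list of items making useful links, and the lower endpoints of those links. It determines all the sets $S_j$ and the event $\mathcal R$. The next lemma bounds the resistance from a good anchor to ground in the early network, whose matrix is

$$
B=\mathbf I+M^2\sum_{a\text{ early, making a link}}\chi_{\ell_a}\chi_{\ell_a}^T .
$$

**Lemma B.3.** *On $\mathcal R$, we have $\mathbb E[(B^{-1})_{bb}\mid\mathcal F^*]\le C/M^2$ for every $b\in S_j$ with $j\le M$.*

Small resistances allow us to replace the late links by their averages. Let $\Lambda=\bigcup_{j<M}S_j\times S_{j+1}$, and define

$$
\bar H(x)=\sum_b(x_b-h_b)^2+M^2\sum_{a\text{ late}}\ \sum_{\ell\in\Lambda}p_a(\ell)(\nabla_\ell x)^2,\qquad \bar H_*=\min_x\bar H(x).
$$

**Lemma B.4.** *On $\mathcal R$, we have $\mathbb E[\min H\mid\mathcal F^*]\ge c\,\bar H_*$.*

The last lemma compares the averaged network with the sampling graph.

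**Lemma B.5.** *We have $Q\le C\big(\mathbb E[1_{\mathcal R}\bar H_*]+\mathcal E(h)\big)$.*

Lemmas B.5, B.4 and B.1, applied in this order, prove (7). ∎

### B.1 Proof of Lemma B.1

Fix $G$ and the labels, and keep only the questions between an anchor and a non-anchor. Let $u$ be the vector of all anchor utilities and $o$ the retained answers. Their joint density is

$$
q_\theta(u,o)=\prod_{b\text{ anchor}}\rho(u_b-\theta_b)\prod_{a\text{ non-anchor}}\int 1\{u_a^-<v<u_a^+\}\,\rho(v-\theta_a)\,dv .
$$

Here $u_a^-$ is the largest utility of an anchor that lost to $a$, and $u_a^+$ is the smallest utility of an anchor that beat $a$. They are $-\infty$ and $+\infty$, respectively, if there is no such anchor.

Each factor is log-concave in $(u,\theta)$, since the integrals are marginals of log-concave functions. So $\Psi=-\log q$ is convex in $(u,\theta)$. It is smooth near any point where $q>0$ and the coordinates of $u$ are distinct.

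**From curvature to information.** Where $q_\theta(u,o)>0$, put

$$
\Delta_t(u,o)=\tfrac12\inf_x\big[\Psi(u+tx,\theta+th)+\Psi(u-tx,\theta-th)-2\Psi(u,\theta)\big]\ge0 .
$$

The Prékopa–Leindler inequality states that nonnegative integrable functions with $f((v+w)/2)\ge\sqrt{f_1(v)f_2(w)}$ satisfy $\int f\ge\sqrt{\int f_1\int f_2}$. Apply it with $f_1=q_{\theta+th}$, $f_2=q_{\theta-th}$ and $f=q_\theta e^{-\Delta_t}$. Where $q_\theta=0$, the hypothesis holds with $f=0$ by log-concavity. Summing over $o$ gives

$$
1-\sum_o\sqrt{\mathbb P_{\theta+th}(o)\,\mathbb P_{\theta-th}(o)}\ \ge\ \mathbb E\big[1-e^{-\Delta_t}\big].
$$

After division by $t^2/2$, the left side converges to the information of the retained answers in direction $h$.

Let $\Psi''(x,h)$ be the second derivative of $\Psi$ in direction $(x,h)$. Almost surely, the bracket in $\Delta_t$ divided by $t^2$ is convex in $x$ and converges locally uniformly to $\Psi''(x,h)$. The anchor factors make this limit coercive in $x$, so the infima converge as well. Fatou's lemma gives

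$$
h^T\mathcal I_Gh\ge\mathbb E\min_x\Psi''(x,h).
$$

**Bounding the curvature.** Every factor of $q$ contributes a nonnegative term to $\Psi''$. An anchor $b$ in $[0,1]$ contributes at least $e^{-1-\alpha}(x_b-h_b)^2$.

Suppose that $a$ makes the link $(b,b')$. Then $u_a^-=u_b$ and $u_a^+=u_{b'}$. Set

$$
z=u_{b'}-u_b\le1/M,\qquad y=(u_b+u_{b'})/2-\theta_a\in[-\alpha,1+\alpha].
$$

The negative logarithm of the factor of $a$ is $-\log z+w(y,z)$, where

$$
w(y,z)=-\log\int_{-1/2}^{1/2}\rho(y+sz)\,ds .
$$

The function $w$ is smooth on $\mathbb R^2$, and $\partial_y^2w(y,0)=e^{-y}$. For $M_0$ large, the second derivative in a direction $(\dot y,\dot z)$ is therefore at least

$$
\dot z^2/z^2+c\dot y^2-C|\dot y\dot z|-C\dot z^2\ \ge\ M^2\dot z^2/2 .
$$

Since $\dot z=x_{b'}-x_b$, we conclude that $\Psi''(x,h)\ge cH(x)$. Averaging over $G$ and the labels finishes the proof. ∎

### B.2 Proof of Lemma B.2

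The density of each $U_a$ is bounded above and below on $[0,1]$. The two quantities in (9) are sums of independent terms in $[0,1/N]$, with means of order $\varepsilon/M=1/k$ and $1/M$. By the Chernoff bound, there are $c_1,C_1$, *independent of $\varepsilon$*, such that each inequality in (9) fails with probability at most $e^{-cN/k}$.

Condition (10) is trivial for $j=2M$. Condition on $\mathcal F_{j+1}$, and suppose that (9) holds and that (10) holds for layer $j+1$. The number of useful links with lower endpoint $b\in A_j$ is a sum of independent Bernoulli variables. By (8), its mean is at least

$$
e^{-3C_1}k^2\cdot\frac{c_1}M\cdot\frac{c_1}{2k}=\frac{c_1^2e^{-3C_1}}{2\varepsilon}.
$$

Choose $\varepsilon$ small enough that this forces $r_b\ge7/8$.

We use the following fact from [6]. If balls are placed independently in bins, with arbitrary distributions, then the bin loads are negatively associated. So are functions of the individual loads that are all increasing or all decreasing. Such variables have nonpositive correlations, and their nonnegative weighted sums obey the Chernoff bound.

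Here the balls are the early items in $J_{2j+1}$. The bins are the lower endpoints of useful links, with an extra bin for items making none. The mean of $P(a,A_j\setminus S_j)$ is at most $P(a,A_j)/8$. Hence (10) fails for a given $a$ with conditional probability at most $e^{-cN/k}$.

A union bound gives $\mathbb P(\mathcal R^c)\le CdM\,d^{-c/\eta}$. Since $M^2\le N\le d/\gamma$, this is at most $1/M$ for small $\eta$. ∎

From now on $\varepsilon$ is fixed, so that $k\asymp M$. On $\mathcal R$, define the probability vector $\nu_{a,j}(b)=P_{ab}/P(a,S_j)$ on $S_j$. By (9) and (10),

$$
\nu_{a,j}(b)\asymp MP_{ab}\qquad\text{for }b\in S_j. \tag{11}
$$

### B.3 Proof of Lemma B.3

Fix $\mathcal F$ and a possible value of the remaining data in $\mathcal F^*$. This fixes the sets $S_j$. By downward induction on $j$, the data take this value exactly when each early item $a$ in $J_{2j+1}$ satisfies a condition of its own. The condition is either $\ell_a\in\{b\}\times S_{j+1}$ for a specified $b$, or that $a$ makes no link in $A_j\times S_{j+1}$.

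Thus, given $\mathcal F^*$, the upper endpoints of the useful links are independent. By (8) their laws are $\nu_{a,j+1}$, and by (11) their atoms are at most $\beta=CM/N$.

At each good anchor below the top layer, select the two useful links leaving it upward that are made by the items of smallest index. Start a unit mass at $b\in S_j$, and repeatedly split the mass at each anchor equally between its two selected links. Let $\mu_t$ be the resulting distribution on $S_{j+t}$, for $0\le t\le M$.

Two distinct links have the same upper endpoint with probability at most $\beta$. Therefore

$$
\mathbb E\big[\|\mu_{t+1}\|^2\mid\mathcal F^*,\mu_t\big]\le\tfrac12\|\mu_t\|^2+\beta .
$$

Put $\Xi=\sum_{t<M}\|\mu_t\|^2$. Then $\mathbb E[\Xi\mid\mathcal F^*]\le2+2\beta M\le C$, because $M^2\le N$.

The $\mu_t$ have disjoint supports, and each link is used in at most one step. Telescoping and the Cauchy–Schwarz inequality give, for every $x$,

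$$
|x_b|\le\frac1M\sum_{t<M}|\langle\mu_t,x\rangle|+\sum_{t<M}|\langle\mu_t-\mu_{t+1},x\rangle|\le\frac2M\sqrt{\Xi}\,\sqrt{x^TBx}.
$$

Hence $(B^{-1})_{bb}=\sup_{x\neq0} x_b^2/(x^TBx)\le4\Xi/M^2$. ∎

### B.4 Proof of Lemma B.4

All expectations in this proof are conditional on $\mathcal F^*$, and $h$ is restricted to the layers. The late links are still independent of each other and of the early links, with probabilities (8).

Delete the late links outside $\Lambda$, which only decreases $H$. Let $X$ minimize the resulting form, with value $H_*$. Let $X^0$ minimize the form with all late links deleted. Completing the square in the latter form gives

$$
(X-X^0)^TB(X-X^0)\le H_* .
$$

Let $\bar x$ minimize $\bar H$. Summing over the retained late links, define

$$
q=M^2\sum_a(\nabla_{\ell_a}\bar x)\,\chi_{\ell_a},\qquad \bar q=\mathbb Eq .
$$

Stationarity of $\bar x$ gives $\bar q=h-\bar x$ and $\bar H_*=\langle h,\bar q\rangle$. Therefore

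$$
\bar H_*=\langle h-X,\bar q\rangle+\langle X,q\rangle-\langle X-X^0,q-\bar q\rangle-\langle X^0,q-\bar q\rangle .
$$

The last term has mean zero, since $X^0$ depends only on the early links. By Cauchy–Schwarz, the other three terms are bounded by $\sqrt{H_*}$ times the square roots of, respectively,

$$
\|\bar q\|^2,\qquad M^2\sum_a(\nabla_{\ell_a}\bar x)^2,\qquad (q-\bar q)^TB^{-1}(q-\bar q).
$$

The first two have means at most $\bar H_*$. For $\ell=(b,b')$ we have $\chi_\ell^TB^{-1}\chi_\ell\le2(B^{-1})_{bb}+2(B^{-1})_{b'b'}$. By independence and Lemma B.3, the third therefore has mean at most

$$
M^4\sum_{a\text{ late}}\ \sum_{\ell\in\Lambda}p_a(\ell)(\nabla_\ell\bar x)^2\,\mathbb E[\chi_\ell^TB^{-1}\chi_\ell]\le C\bar H_* .
$$

We conclude that $\bar H_*\le C\sqrt{\bar H_*\,\mathbb EH_*}$. ∎

### B.5 Proof of Lemma B.5

**Step 1: consequences of small energy.** Work on $\mathcal R$. Let $x$ minimize $\bar H$, and let $y_{a,j}=\langle\nu_{a,j},x\rangle$. In this step, $a$ ranges over late items.

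We have $\pi_{a,j}\ge c/M$, so (8) and (11) give

$$
M^2p_a(b,b')\ge cM\,\nu_{a,j}(b)\,\nu_{a,j+1}(b').
$$

The mean of $(x_b-x_{b'})^2$ under $\nu_{a,j}\otimes\nu_{a,j+1}$ is the sum of the two variances and $(y_{a,j}-y_{a,j+1})^2$. Using (11) again,

$$
M^2\sum_a\sum_{j=0}^M\sum_{b\in S_j}P_{ab}(x_b-y_{a,j})^2+M\sum_a\sum_{j=1}^M(y_{a,j}-y_{a,j-1})^2\le C\bar H_* . \tag{12}
$$

For each $j\le M$, Cauchy–Schwarz and Jensen's inequality give

$$
(y_{a,0}-h_a)^2\le2M\sum_{i=1}^M(y_{a,i}-y_{a,i-1})^2+CM\sum_{b\in S_j}P_{ab}\big[(x_b-h_b)^2+(h_b-h_a)^2\big].
$$

Averaging over $j$ and summing over $a$ yields

$$
\sum_a(y_{a,0}-h_a)^2\le C\big(\bar H_*+\mathcal E(h)\big). \tag{13}
$$

**Step 2: a flow on the sampling graph.** Put $g=M^2(\mathbf I+M^2L)^{-1}h$. Diagonalizing $L$ gives

$$
Q=g^TLh=\|Lg\|^2+\mathcal E(g)/M^2 .
$$

Let $f_{ab}=P_{ab}(g_a-g_b)$. Using $M^2\le N$ in the last inequality, we have

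$$
\sum_bf_{ab}=(Lg)_a,\qquad\sum_{a,b}f_{ab}(h_a-h_b)=2Q,\qquad\sum_{a,b}f_{ab}^2\le\frac{2\mathcal E(g)}N\le2Q. \tag{14}
$$

**Step 3: reweighting the flow onto good anchors.** This step does not condition on $\mathcal R$. For $b\in A_j$ with $j\le M$, let $W_b=1\{b\in S_j\}/r_b$ if $r_b\ge1/2$. In all other cases let $W_b=1$. Given $\mathcal F_{j+1}$, the $W_b$ in layer $j$ have mean one and variance at most one. They have nonpositive correlations, by the fact quoted in Appendix B.2.

For $0\le j\le M$, define

$$
\zeta_{b,j}=\frac{1\{b\in A_j\}}{(M+1)\,\mathbb P(b\in A_j)},\qquad Z_{b,j}=\zeta_{b,j}W_b,\qquad Z_b=\sum_{j=0}^MZ_{b,j},\qquad w_a=2\cdot1\{a\text{ late}\}.
$$

Then $0\le Z_b\le C$, and $\mathbb E[w_aZ_b]=1$ for $a\ne b$. Put

$$
F_b=\sum_af_{ab}w_a,\qquad T_{a,j}=\sum_{i=j}^M\sum_bf_{ab}Z_{b,i}.
$$

We claim that, for every $j$,

$$
\mathbb E\sum_bF_b^2\le3Q,\qquad\mathbb E\sum_aT_{a,j}^2\le CQ. \tag{15}
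$$

The first bound follows from (14), since the $w_a$ are independent with mean and variance one.

For the second, note that $\mathbb ET_{a,j}=\frac{M+1-j}{M+1}(Lg)_a$. The conditional mean

$$
\mathbb E[T_{a,j}\mid\mathcal F]=\sum_bf_{ab}\sum_{i=j}^M\zeta_{b,i}
$$

is a sum of independent terms, with total variance at most $C\sum_bf_{ab}^2$.

The remainder $T_{a,j}-\mathbb E[T_{a,j}\mid\mathcal F]$ is the sum over $i$ of $\sum_{b\in A_i}f_{ab}\zeta_{b,i}(W_b-1)$. These are martingale differences as $i$ decreases. Separating positive and negative coefficients and using the nonpositive correlations, we see that each has conditional variance at most $C\sum_{b\in A_i}f_{ab}^2$. Thus ${\rm Var}\,T_{a,j}\le C\sum_bf_{ab}^2$, and (15) follows from (14).

**Step 4: testing against the flow.** Let

$$
\Gamma=\sum_{a,b}f_{ab}\,w_aZ_b\,(h_a-h_b).
$$

Then $\mathbb E\Gamma=2Q$. We always have $|\Gamma|\le C\sqrt{\mathcal E(g)\mathcal E(h)}\le CM\sqrt{Q\,\mathcal E(h)}$. Lemma B.2 therefore gives

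$$
\mathbb E[|\Gamma|1_{\mathcal R^c}]\le C\sqrt{Q\,\mathcal E(h)}.
$$

On $\mathcal R$, the weight $Z_{b,j}$ vanishes unless $b\in S_j$. For such $b$ and late $a$, write

$$
h_a-h_b=(h_a-y_{a,j})+(y_{a,j}-x_b)+(x_b-h_b),
$$

and split $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ accordingly. Summation by parts gives

$$
\Gamma_1=\sum_aw_a\Big[(h_a-y_{a,0})T_{a,0}-\sum_{j=1}^M(y_{a,j}-y_{a,j-1})T_{a,j}\Big].
$$

By (12), (13) and Cauchy–Schwarz,

$$
|\Gamma_1|\le C\sqrt{\bar H_*+\mathcal E(h)}\,\Big(\sum_aT_{a,0}^2+\frac1M\sum_a\sum_{j=1}^MT_{a,j}^2\Big)^{1/2},
$$

$$
|\Gamma_2|\le\frac CM\sqrt{\mathcal E(g)\bar H_*}\le C\sqrt{Q\bar H_*},\qquad|\Gamma_3|\le C\sqrt{\bar H_*}\,\Big(\sum_bF_b^2\Big)^{1/2}.
$$

Taking expectations and using (15), we obtain

$$
2Q\le C\sqrt Q\,\big(\mathbb E[1_{\mathcal R}\bar H_*]+\mathcal E(h)\big)^{1/2},
$$

which proves the lemma. ∎

## Appendix C. Proof of the Performance Guarantee, Theorem 2

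Let $\mathcal I^{(i)}$ be the information of a session at the $i$-th row of $\Theta^*$. By Theorem 1(b), its smallest eigenvalue $\sigma_i$ on $\mathbf 1^\perp$ is at least $c\sigma$. Put

$$
\omega=Cd^3\sqrt{\log(nD)/n},\qquad\varrho=c'\sigma d^{-5},
$$

where $c'$ is a small constant. By increasing the constant in the condition on $n$, we can make $\omega$ smaller than any fixed multiple of $\sigma^2D^{-6}$.

**Lemma C.1.** *With probability at least $1-1/n$, we have $\|\nabla\mathcal L(\Theta^*)\|_\infty\le\omega$, and the $i$-th diagonal block of $-\nabla^2\mathcal L(\Theta)$ is within $\sigma_i/2$ of $\mathcal I^{(i)}$ in spectral norm for every $i$ and every $\Theta$ with $\|\Theta-\Theta^*\|_F\le\varrho$.*

The Hessian is block diagonal. On the event of the lemma, Theorem 1(b) gives, for $\Delta\mathbf 1=0$ and $\|\Delta\|_F\le\varrho$,

$$
\mathcal L(\Theta^*)-\mathcal L(\Theta^*+\Delta)+\langle\nabla\mathcal L(\Theta^*),\Delta\rangle\ge c\|\Delta\Phi^{1/2}\|_F^2. \tag{16}
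$$

**Part (a).** Let $\mathsf G=\nabla\mathcal L(\Theta^*)(\Phi^\dagger)^{1/2}$. For unit vectors $u,v$, the variable $u^T\mathsf Gv$ is a sum of independent centered terms. Its variance is at most $C/n$ by Theorem 1(a). Each term is at most $Cd^4/(n\sqrt\sigma)$ in absolute value, by the derivative bound in Appendix C.1.

Apply Bernstein's inequality to the at most $9^D$ pairs in two $1/4$-nets of the unit spheres. For $C_0$ large, this gives $\|\mathsf G\|\le\lambda/2$ with probability at least $1-e^{-D}$.

Suppose that $\|\Delta\|_F\le\varrho$ and that $\Theta^*+\Delta$ is feasible in (2), with objective value at most that of $\Theta^*$. Set $E=\Delta\Phi^{1/2}$ and $A=\Theta^*\Phi^{1/2}$. Since $A$ has rank at most $r$, there is an orthogonal decomposition $E=E'+E''$ with ${\rm rank}\,E'\le2r$ and $\|A+E''\|_{\rm nuc}=\|A\|_{\rm nuc}+\|E''\|_{\rm nuc}$ [19]. By (16),

$$
c\|E\|_F^2\le\tfrac\lambda2\|E\|_{\rm nuc}+\lambda\big(\|E'\|_{\rm nuc}-\|E''\|_{\rm nuc}\big)\le\tfrac32\lambda\sqrt{2r}\,\|E\|_F .
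$$

Thus $\|E\|_F^2\le CrD/n$. We may assume $r\le D$, so $\|\Delta\|_F\le CD/\sqrt{n\sigma}<\varrho$. The sublevel set of the objective is convex, contains $\Theta^*$, and misses the boundary of the ball. It therefore lies inside the ball, and the bound applies to $\widehat\Theta$.

**Part (b).** For $\lambda=0$, (16) shows that points of the sublevel set within the ball satisfy $\|\Delta\|\le C\sqrt d\,\omega/\sigma<\varrho$. So a maximizer $\theta^*+\Delta$ exists, and it lies inside the ball.

It satisfies $\bar{\mathcal H}\Delta=\nabla\mathcal L(\theta^*)$, where $\bar{\mathcal H}$ is the average of $-\nabla^2\mathcal L$ along the segment. Lemma C.1 gives $\|\mathcal I_k^\dagger(\bar{\mathcal H}-\mathcal I_k)\|\le1/2$, and hence

$$
\|\Delta\|\le2\|\mathcal I_k^\dagger\nabla\mathcal L(\theta^*)\|.
$$

The right side has mean square $4\,{\rm tr}\,\mathcal I_k^\dagger/n\le C\,{\rm tr}\,\Phi^\dagger/n$. Projection onto $\Omega_\alpha$ does not increase the error. The exceptional event contributes at most $4\alpha^2d/n\le C\,{\rm tr}\,\Phi^\dagger/n$. ∎

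### C.1 Proof of Lemma C.1

The variables $Z_a=e^{\theta_a-U_a}$ are independent standard exponentials. The answers depend only on their ratios. Conditionally on the answers, $\sum_aZ_a$ therefore still has the Gamma$(d)$ distribution. Every conditional mixed moment of total degree $j\le3$ is thus at most $Cd^j$.

The log-density of $U$ is $\sum_a(\theta_a-U_a-Z_a)$, and $\partial_{\theta_a}Z_a=Z_a$. Differentiating under the integral expresses each partial derivative of a session's log-likelihood, of order one, two or three, as a fixed polynomial in these moments of total degree at most three. Each such derivative is therefore bounded by $Cd^3$, uniformly in $\theta$, $G$ and $O$.

By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all entries of $\nabla\mathcal L(\Theta^*)$ and $\nabla^2\mathcal L(\Theta^*)$ are within $\omega$ of their means. On the ball, the bound on third derivatives then limits the spectral error of each block to $d\omega+Cd^{9/2}\varrho\le\sigma_i/2$. ∎

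## Appendix D. Proofs of Theorem 3 and Proposition 3.3

### D.1 Proof of Theorem 3

Let $(\varphi_j,v_j)$, $1\le j\le d-1$, be the positive eigenvalues and orthonormal eigenvectors of $\Phi$. Let $\mathcal S$ be the larger of the index sets $[r]\times[d-1]$ and $[d_1]\times[r]$, so that $|\mathcal S|\ge rD/3$. Consider the matrices

$$
\Theta(z)=\sum_{(i,j)\in\mathcal S}z_{ij}\,\varphi_j^{-1/2}\,\mathbf e_iv_j^T,\qquad|z_{ij}|\le n^{-1/2}.
$$

They have rank at most $r$. They lie in $\Omega_\alpha$, since $\|\Theta(z)\|_F^2\le d_1d/(n\sigma)\le\alpha^2$.

Give the $z_{ij}$ independent priors with density $\sqrt n\cos^2(\pi\sqrt n\,z/2)$ on this interval. Each prior has Fisher information $\pi^2n$. By Theorem 1(a), the information in the data about any one coordinate is at most $Cn$.

The van Trees inequality [8] bounds the Bayes squared error from below by the reciprocal of the sum of the prior information and the mean data information. Apply it conditionally on the other coordinates to $\hat z_{ij}=\varphi_j^{1/2}\mathbf e_i^T\widehat\Theta v_j$. This gives $\mathbb E(\hat z_{ij}-z_{ij})^2\ge c/n$.

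Summing over $\mathcal S$ proves the first claim. For $d_1=r=1$, summing with weights $1/\varphi_j$ proves the second. ∎

### D.2 Proof of Proposition 3.3

The rank breaking criterion is smooth and concave, and its mean has the unique centered maximizer $\theta^*$. The gradient contributed by one session at $\theta^*$ is $s=\sum_\ell n_\ell s_\ell(U)$. Here $n_\ell$ is the number of times pair $\ell$ is asked, and $s_\ell$ is the score of one comparison. The expected Hessian is $-\mathcal J_k$.

The usual Taylor expansion and central limit theorem give asymptotic normality with covariance $\mathcal J_k^\dagger\,{\rm Cov}(s)\,\mathcal J_k^\dagger$. Since the $n_\ell$ are independent Poisson variables,

$$
{\rm Cov}(s)\succeq\mathbb E\,{\rm Cov}(s\mid U)=\sum_\ell kP_\ell\,\mathbb E[s_\ell s_\ell^T]=\mathcal J_k .
$$

The asymptotic covariance is therefore at least $\mathcal J_k^\dagger$. Finally, $\psi\le1/4$ gives $\mathcal J_k^\dagger\succeq4L^\dagger/k$. ∎
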